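# How much can an unmatched sample help in linear regression? Sharp limits over all designs and dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small sample of matched covariates and responses can be supplemented by a large sample in which the link between them is missing. Balabdaoui and Chen measure the benefit by a ratio $G$ of volumes of confidence ellipsoids. We ask how large $G$ can be when the dimension and the covariate distribution are chosen freely and only the range of the signal is fixed. We show that the supremum is finite, and find its logarithm, with the exact constant, as the ratio $\lambda$ of the two sample sizes tends to zero. For a noise density proportional to $\exp(-|t|^\alpha)$, this logarithm is asymptotic to $(\alpha/8)\log^2(1/\lambda)/\log\log(1/\lambda)$ if $\alpha$ is an even integer, and to a multiple of $\lambda^{-1/(2\alpha)}$ otherwise. We then consider arbitrary estimators under Gaussian noise in growing dimension $p$. For every design, $p^{o(p)}$ unmatched observations leave the minimax risk over an ellipsoid unchanged to first order. The threshold at which some design gains more than a constant factor is $p^{(1+o(1))p}$. The lower bound uses Gromov's waist inequality.

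## 1 Background and contributions

### 1.1 An overview

Let $Y=\beta_0^\top X+\epsilon$, where $X\in\mathbb R^p$ is independent of $\epsilon$ and $\epsilon$ has a known density $f$. We observe three mutually independent i.i.d. samples: $m$ matched pairs $(X_k,Y_k)$, $n$ covariates $\tilde X_i$, and $n$ responses $\tilde Y_j$.

With the unmatched data alone, Azadkia and Balabdaoui (2024) obtain an asymptotically normal estimator when $\beta_0$ is identifiable. Identifiability is studied by Balabdaoui, Slawski and Steffani (2025). Balabdaoui and Chen (2026a) combine all the data in a semi-supervised empirical maximum likelihood estimator (SSLEMLE). They derive its limit law for fixed $p$ and $m/n\to\lambda$, and define its statistical gain $G$ over the matched MLE. Binary responses are treated in Balabdaoui and Chen (2026b).

For Gaussian covariates and noise, their formula for $G$ does not involve $p$ and grows no faster than $1/\lambda$. One could attribute this to the symmetry of the Gaussian law. Indeed, when the unmatched responses have a nonsingular information matrix, $G$ is of order $\lambda^{-p/2}$. This suggests that a good design in high dimension could have an enormous gain, and leads to our question: *what is the largest gain that any design, in any dimension, can draw from an unmatched sample?*

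We know of no earlier work on this question. The closest lower bounds are of two kinds. In shuffled regression, where both files describe the same individuals, Hsu, Shi and Sun (2017) and Gong, Wu and Xu (2026) study the signal-to-noise ratio needed under particular covariate laws. In uncoupled isotonic regression, Rigollet and Weed (2019) obtain the rate $\log\log n/\log n$ by matching moments; see also Wu and Yang (2020). We borrow moment matching from these last two papers. There one is free to construct two distributions with equal moments. Here they must be found among the projections of an arbitrary given $X$, and there must be so many of them that the matched sample cannot tell them apart either.

### 1.2 The setting and contributions

Fix $L>0$ and let $\Delta=[-L/2,L/2]$. We use the following assumptions.

**(A0)** $f(t)=c_\alpha e^{-|t|^\alpha}$, where $\alpha\ge1$ and $c_\alpha=\alpha/(2\Gamma(1/\alpha))$.

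**(A1)** $X$ is bounded, $\Sigma=\mathbb E[XX^\top]$ is invertible, and $S=\beta_0^\top X\in\Delta$ almost surely.

Assumption (A0) is the noise family of Balabdaoui and Chen (2026a) with unit scale, so $L$ bounds the signal-to-noise ratio. A *design* is a triple $(p,\mathbb P^X,\beta_0)$ satisfying (A1). Let $\mu$ be the law of $S$, let $w=f*\mu$, and let $I_\alpha=\int f'^2/f$. Define

$$v(y)=\mathbb E[Xf'(y-S)],\qquad \zeta(s)=\int f(y-s)\frac{v(y)}{w(y)}\,dy,$$

$$\Sigma_2=I_\alpha\Sigma,\qquad \Gamma_1=\int \frac{vv^\top}{w},\qquad \Gamma_2=\mathbb E[\zeta(S)\zeta(S)^\top].$$

With $M=\Sigma_2^{-1/2}\Gamma_1\Sigma_2^{-1/2}$ and $N=\Sigma_2^{-1/2}\Gamma_2\Sigma_2^{-1/2}$, put

$$G=\frac{\det(\mathrm{Id}+M/\lambda)}{\det(\mathrm{Id}+(M+N)/\lambda)^{1/2}},\qquad G_{\rm or}=\det(\mathrm{Id}+M/\lambda)^{1/2}.\tag{1}$$

The first quantity is the gain of the SSLEMLE given by Theorem 2 of Balabdaoui and Chen (2026a), which concerns integer $\alpha$ and absolutely continuous $X$. In other cases we take (1) as the definition.

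The second quantity is the oracle gain. If $\mathbb P^X$ is known, then $\Sigma_2$ and $\Gamma_1$ are the Fisher informations of a matched pair and of an unmatched response. By the convolution theorem, no regular estimator gains more than $G_{\rm or}$.

Let $\kappa_1\ge\dots\ge\kappa_p$ be the eigenvalues of $M$. In the $k$-th eigendirection, an unmatched observation is worth $\kappa_k$ matched pairs to the oracle. We write $G^*(\lambda)$ and $\kappa_k^*$ for the suprema of $G$ and $\kappa_k$ over all designs in all dimensions. Our contributions are the following.

- We prove that $G^*(\lambda)<\infty$, and that $G_{\rm or}/G$ is bounded uniformly in the design, the dimension and $\lambda$.
- We determine the decay of $\kappa_k^*$ and the exact first-order asymptotics of $\log G^*(\lambda)$ for every $\alpha\ge1$. For Laplace noise we find the constant and an optimal signal distribution in closed form.
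- For Gaussian noise, we locate the number of unmatched observations at which an improvement of the minimax rate first becomes possible.

### 1.3 Outline of the paper

Section 2 reduces the problem to one dimension. Section 3 computes the maximal gain, and Section 4 treats minimax risks. Proofs are collected in the appendices. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $L$ and may change from line to line.

## 2 A bound on the gain that is free of the dimension

For a kernel $g$, a finite measure $\nu$ on $\Delta$ and a positive weight $u$, define a positive operator on $L^2(\mathbb R)$ by

$$H[g,\nu,u]=\int\frac{g(\cdot-s)}{\sqrt u}\otimes\frac{g(\cdot-s)}{\sqrt u}\,d\nu(s).$$

For a probability measure $\mu$ on $\Delta$, let $H_\mu=I_\alpha^{-1}H[f',\mu,f*\mu]$, with eigenvalues $\tau_1(\mu)\ge\tau_2(\mu)\ge\cdots$.

**Theorem 1.** *For every design and every $\lambda>0$,*

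$$e^{-c_\alpha L/2}\,G_{\rm or}\le G\le G_{\rm or}.$$

*Moreover, $\kappa_k^*=\sup_\mu\tau_k(\mu)$, and*

$$\sup_{\rm designs}G_{\rm or}=\sup_\mu\det(\mathrm{Id}+H_\mu/\lambda)^{1/2}<\infty.$$

Thus replacing $\mathbb P^X$ by an empirical distribution, as the SSLEMLE does, costs a bounded factor in volume however many coefficients there are. In particular, the asymptotics of Section 3 hold for the oracle as well.

For a given $\mu$, the supremum is approached by polynomial regression on the scalar $S$. If $\mu$ has a density, this design can be made absolutely continuous. Take $S$ as the first covariate and add small independent centered uniform variables to the others. This leaves $\Gamma_1$ and $\Gamma_2$ unchanged and perturbs $\Sigma$ arbitrarily little. The lower bounds in Section 3 all use such $\mu$, so requiring absolute continuity of $X$ would not change them.

## 3 The maximal statistical gain

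### 3.1 Even integer exponents

**Theorem 2.** *If $\alpha$ is an even integer, then $\log\kappa_k^*=-\frac2\alpha k\log k+O(k)$, and*

$$\log G^*(\lambda)\sim\frac\alpha8\,\frac{\log^2(1/\lambda)}{\log\log(1/\lambda)}\qquad(\lambda\to0).$$

*Both asymptotics are attained by polynomial regression on a uniform variable.*

### 3.2 All other exponents

Put $\theta=1/(2\alpha)$ and $a_\alpha=2c_\alpha\Gamma(\alpha+1)|\sin(\pi\alpha/2)|$. For a probability density $\varphi$ on $\Delta$, let

$$J(\varphi)=\int_\Delta\Big(\frac{\varphi}{f*\varphi}\Big)^\theta,\qquad J_\alpha(L)=\sup_\varphi J(\varphi).$$

Since $f*\varphi\ge f(L)$ on $\Delta$ and $\theta<1$, the functional $J$ is bounded and continuous in $L^1$.

**Theorem 3.** *If $\alpha\ge1$ is not an even integer, then $ck^{-2\alpha}\le\kappa_k^*\le Ck^{-2\alpha}$, and*

$$\log G^*(\lambda)\sim\frac{J_\alpha(L)}{2\sin(\pi\theta)}\Big(\frac{a_\alpha^2}{I_\alpha\lambda}\Big)^{\theta}\qquad(\lambda\to0).$$

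*For Laplace noise this becomes*

$$\log G^*(\lambda)\sim\frac{\operatorname{arccosh}(e^L)}{2\sqrt\lambda},$$

*and it is attained with the signal density proportional to $(e^L-\cosh 2s)^{-3/2}$ on $\Delta$.*

### 3.3 Remarks

**The source of the dichotomy.** Unless $\alpha$ is an even integer, $f$ has a singularity at the origin, which lets fine features of the signal show in the law of $Y$. The oracle at least halves the variance in the eigendirections with $\kappa_k\ge\lambda$. For the best design, the number of such directions is of order $\lambda^{-1/2}$ under Laplace noise. Under Gaussian noise it is only $(1+o(1))\log(1/\lambda)/\log\log(1/\lambda)$.

**Unmatched data alone.** Compare any regular estimator based on $n$ unmatched observations with the MLE based on $n$ matched pairs. In some direction, the ratio of their asymptotic variances is at least $1/\kappa_p^*$. Whatever the design, this is at least $c^pp!$ for Gaussian noise and $cp^2$ for Laplace noise.

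## 4 Minimax risk in growing dimension

The gain is defined by letting $n,m\to\infty$ with $p$ fixed. We now show that the limitation persists without this order of limits and for all estimators.

In this section $\epsilon\sim\mathcal N(0,1)$, which is the case $\alpha=2$ up to scale. The statistician knows $\mathbb P^X$, and knows that the regression vector lies in

$$\Theta=\{\beta:\|\beta-\beta_0\|_\Sigma\le\rho\},\qquad \|b\|_\Sigma^2=b^\top\Sigma b.$$

Here $\beta_0$ is a known center and $\rho>0$. Set

$$R_{n,m}=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E_\beta\|\hat\beta-\beta\|_\Sigma^2,\qquad \Psi=\frac{\rho^2p}{p+m\rho^2}.$$

The quantity $\Psi$ is Pinsker's (1980) expression for the minimax risk over a ball. Call $(\mathbb P^X,\beta_0,\rho)$ *admissible* if $\Sigma$ is invertible and $\beta^\top X\in\Delta$ almost surely for every $\beta\in\Theta$. The best improvement that $n$ unmatched observations can bring in dimension $p$ is

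$$\mathcal R(p,n)=\inf\frac{R_{n,m}}{R_{0,m}},$$

where the infimum is over all admissible triples in dimension $p$ and all $m\ge0$.

**Theorem 4.** *Let $p\to\infty$ and $\log n/(p\log p)\to\gamma\in[0,\infty]$. Then*

$$(1-\gamma^{1/3})_+^3\le\liminf\mathcal R(p,n)\le\limsup\mathcal R(p,n)\le(1-\gamma)_+.$$

*In particular, $\mathcal R(p,n)\to1$ if and only if $\gamma=0$, and $\mathcal R(p,n)\to0$ if and only if $\gamma\ge1$.*

The next result allows unbounded signals. It covers, for example, covariates with independent standardized sub-Gaussian coordinates and regression vectors of bounded norm.

**Theorem 5.** *Fix $K>0$. Suppose that $\Sigma$ is invertible and that $\mathbb P(|\beta^\top X|>u)\le2e^{-u^2/K^2}$ for all $u>0$ and $\beta\in\Theta$. If $p\to\infty$ and $\log n=o(p)$, then $R_{n,m}\ge(1-o(1))\Psi$, uniformly in $\mathbb P^X$, $\beta_0$, $\rho$ and $m$.*

For $m=0$ we have $\Psi=\rho^2$, the risk of ignoring the data. So even in an identifiable model, exponentially many unmatched observations are needed to beat a constant guess by a fixed proportion.

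Both lower bounds come from the following non-asymptotic inequality, which requires only that $\Sigma$ be finite and invertible.

**Lemma 1.** *Let $1\le k\le p$ and let $\Phi:\Theta\to\mathbb R^k$ be continuous. Suppose that whenever $\Phi(\beta)=\Phi(\beta')$, the laws of $(\tilde Y_1,\dots,\tilde Y_n)$ under $\beta$ and $\beta'$ are within total variation distance $\eta$. Put $\delta=(\sqrt k+\sqrt2)/\sqrt p$. Then for every $A>0$,*

$$R_{n,m}\ge\Psi\,\frac A{1+A}\Big[\big(1-\delta\sqrt{1+A}\big)_+^2-4(1+A)\eta\Big].$$

## 5 Conclusions and discussion

Unmatched responses carry information about the regression vector only through a smoothed one-dimensional distribution. The smoothness of the noise therefore limits how many coefficients they can help to estimate, and no choice of covariates removes this limit. The SSLEMLE attains the oracle gain up to a bounded factor.

Our asymptotics keep $L$ fixed and do not describe vanishing noise. We have not determined the limit of $\mathcal R(p,n)$ for $0<\gamma<1$. The upper bound in Theorem 4 uses an exponentially small ellipsoid, so it shows that the threshold is sharp without providing a practical method. The analogue of Theorem 4 for Laplace noise remains open.

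## Appendix A: Proofs of the main results

Let $w_-(y)=f(|y|+L/2)$ and $\|g\|_*^2=\int|g|^2/w_-$. For every probability measure $\mu$ on $\Delta$ and every $s\in\Delta$,

$$f*\mu\ge w_-,\qquad \frac{f(y-s)^2}{w_-(y)}\le Ce^{-|y|^\alpha/2}.\tag{2}$$

In particular, $\operatorname{tr}H_\mu\le I_\alpha^{-1}\sup_{s\in\Delta}\|f'(\cdot-s)\|_*^2\le C$.

### A.1 Proof for Section 2

**Proof of Theorem 1.** Define $W:L^2(\mathbb P^X)\to L^2(\mathbb R)$ and $V:\mathbb R^p\to L^2(\mathbb P^X)$ by

$$(Wg)(y)=\frac{\mathbb E[g(X)f'(y-S)]}{\sqrt{I_\alpha w(y)}},\qquad Vx=x^\top\Sigma^{-1/2}X.$$

Then $WW^*=H_\mu$ and $V$ is an isometry. The operator $U=WV$ satisfies $U^*U=M$ and $UU^*=WVV^*W^*\le H_\mu$. Hence $\kappa_k\le\tau_k(\mu)$, and

$$G_{\rm or}^2\le\det(\mathrm{Id}+H_\mu/\lambda)\le e^{C/\lambda}.$$

Conversely, fix $\mu$ and let $S\sim\mu$. Let the coordinates of $X$ be a basis of the subspace of $L^2(\mu)$ spanned by $1,S,\dots,S^j$, and choose $\beta_0$ with $\beta_0^\top X=S$. Polynomials are dense in $L^2(\mu)$, so $VV^*$ increases to the identity as $j\to\infty$. Thus $UU^*\to H_\mu$ in trace norm. This proves both variational identities.

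To compare $G$ with $G_{\rm or}$, let $T=H[f,\mu,w]$, so that $N=U^*TU$. The unit vector $\sqrt w$ satisfies $T\sqrt w=\sqrt w$. It is orthogonal to the range of $U$, because $\int f'=0$. Therefore $N=U^*T_0U$ with $T_0=T-\sqrt w\otimes\sqrt w\ge0$, and

$$\operatorname{tr}T_0=\int\frac{\int f(y-s)^2d\mu(s)}{w(y)}\,dy-1\le\int\sup_{s\in\Delta}f(y-s)\,dy-1=c_\alpha L.$$

Since $U(\lambda\,\mathrm{Id}+U^*U)^{-1}U^*\le\mathrm{Id}$, concavity of $\log\det$ gives

$$0\le2\log\frac{G_{\rm or}}G=\log\frac{\det(\lambda\,\mathrm{Id}+M+N)}{\det(\lambda\,\mathrm{Id}+M)}\le\operatorname{tr}\big[(\lambda\,\mathrm{Id}+M)^{-1}N\big]\le\operatorname{tr}T_0.\qquad\blacksquare$$

The trace of $T_0$ is the $\chi^2$ mutual information of $S$ and $Y$. Han and Niles-Weed (2024) use this quantity to obtain dimension-free bounds for permutation mixtures.

### A.2 Proofs for Section 3

**Proof of Theorem 2.** Lemmas 2 and 3 in Appendix B give $\tau_k(\mu)\le C^kk^{-2k/\alpha}$ for all $\mu$. We show that the reverse inequality holds, with another constant, when $\mu$ is uniform on $\Delta$.

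Let $g$ be a nonzero real polynomial of degree less than $k$. Put

$$h=f'*(g\mu),\qquad \eta^2=\int \frac{h^2}{w},\qquad B(z)=\int e^{zs}g(s)\,d\mu(s),\qquad \Lambda(z)=\mathbb Ee^{z\epsilon}.$$

The functions $B$ and $\Lambda$ are entire, and $\int e^{zy}h(y)\,dy=-z\Lambda(z)B(z)$.

Let $r=k^{1-1/\alpha}\ge1$. By Young's inequality, $\mathbb Ee^{2r|Y|}$ and $\mathbb Ee^{r|\epsilon|}$ are at most $e^{Ck}$. By Cauchy–Schwarz, on the circle $|z|=r$ we have

$$|\Lambda B|\le\eta e^{Ck},\qquad \log^+|\Lambda|\le Ck.$$

The mean of $\log|\Lambda|$ over this circle is at least $\log|\Lambda(0)|=0$. So the mean of $\log^-|\Lambda|$ is also at most $Ck$. The function $\log|B|$ is subharmonic, and the Poisson kernel is at most $3$ for $|z|\le r/2$. It follows that $|B(z)|\le\eta e^{Ck}$ for $|z|\le r/2$. Cauchy's estimate now gives, for $j<k$,

$$\Big|\int s^jg\,d\mu\Big|=|B^{(j)}(0)|\le j!\,(2/r)^je^{Ck}\eta\le C^kk^{k/\alpha}\eta.$$

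Expansion in Legendre polynomials shows that the absolute values of the monomial coefficients of $g$ sum to at most $C^k\|g\|_{L^2(\mu)}$. Pairing these coefficients with the moments above yields $\|g\|_{L^2(\mu)}\le C^kk^{k/\alpha}\eta$. Since $\eta^2=I_\alpha\|Wg\|^2$, the min–max principle gives $\tau_k(\mu)\ge c^kk^{-2k/\alpha}$.

Write $\ell=\log(1/\lambda)$. By Theorem 1, up to a bounded additive term, $2\log G^*(\lambda)$ lies between two sums of the form

$$\sum_{k\ge1}\log\Big(1+\exp\big(\ell-\tfrac2\alpha k\log k\pm Ck\big)\Big).$$

Let $k_0=\alpha\ell/(2\log\ell)$. Uniformly for $k\le2k_0$, the exponent equals $\ell(1-k/k_0+o(1))$. For $k>2k_0$ and large $\ell$, it is at most $-k$. Both sums are therefore asymptotic to $k_0\ell/2=\alpha\ell^2/(4\log\ell)$. $\blacksquare$

**Proof of Theorem 3.** For a fixed regular weight, eigenvalue asymptotics of this type go back to Widom (1963). We need an upper bound that is uniform over all $\mu$, including singular measures that depend on $\lambda$, so we argue directly.

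For a positive trace class operator $H$, write $D_t(H)=\log\det(\mathrm{Id}+tH)$. This functional is monotone and subadditive. It satisfies $D_{bt}\le bD_t$ for $b\ge1$, and $D_t(BHB^*)\le D_t(H)$ when $\|B\|\le1$. Put $b_t=(a_\alpha^2t)^\theta/\sin(\pi\theta)$. We shall prove that

$$\sup_\mu D_t(H[f',\mu,w])\sim b_tJ_\alpha(L)\qquad(t\to\infty).\tag{3}$$

The formula for $\log G^*$ then follows from Theorem 1 with $t=1/(I_\alpha\lambda)$.

*Step 1: localization.* Divide $\Delta$ into intervals $\Delta_j$ of equal length $h<1/2$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $[-h^2,h^2]$. Write $f'=q+r$ with $q=\chi f'$. Remainder terms below may depend on $h$, but not on $\mu$.

The function $r$ is smooth, and each of its derivatives is bounded by a polynomial times $f$. Fix an integer $d>\alpha$. Expand $s\mapsto r(\cdot-s)$ to degree $d-1$ on each of $k$ equal subintervals of $\Delta$. By (2), all these translates lie within $\|\cdot\|_*$-distance $O(k^{-d})$ of a space of dimension at most $dk$. By Lemma 2, the $i$-th eigenvalue of $H[r,\mu,w]$ is $O(i^{-2d})$. Hence

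$$D_t(H[r,\mu,w])=O(t^{1/(2d)})=o(t^\theta).$$

For every $\eta>0$, suppressing $\mu$ and $w$, we have $H[f']\le(1+\eta)H[q]+(1+1/\eta)H[r]$. The same holds with $f'$ and $q$ exchanged. We may therefore replace $f'$ by $q$ when computing upper and lower limits of $D_t/b_t$.

Pólya (1923) showed that, as $\xi\to\infty$,

$$\xi^{\alpha+1}\int_0^\infty e^{-u^\alpha}\cos(\xi u)\,du\to\Gamma(\alpha+1)\sin(\pi\alpha/2).$$

Since $r$ is a Schwartz function, $\hat q(\xi)=\int e^{-i\xi u}q(u)\,du$ satisfies $|\hat q(\xi)|\sim a_\alpha|\xi|^{-\alpha}$. Here $a_\alpha>0$, as $\alpha$ is not an even integer. Using $\int_0^\infty\log(1+\xi^{-2\alpha})\,d\xi=\pi/\sin(\pi\theta)$, we obtain, for fixed $l>0$ and $x\to\infty$,

$$\sum_{k\in\mathbb Z}\log\big(1+x|\hat q(2\pi k/l)|^2\big)\sim\frac l{2\pi}\int\log(1+x|\hat q|^2)\sim l\,b_x.\tag{4}$$

*Step 2: upper bound.* Let $\Delta_j^+$ be $\Delta_j$ enlarged by $h^2$ on each side, so that its length is $l=h+2h^2$. Put $w_j=\min_{\Delta_j^+}w$. Let $\varphi$ be the histogram density equal to $\varphi_j=\mu(\Delta_j)/h$ on $\Delta_j$. As $\log f$ is locally Lipschitz, $f*\varphi\le e^{Ch}w_j$ on $\Delta_j$. The properties of $D_t$ give

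$$D_t(H[q,\mu,w])\le\sum_jD_t\big(H[q,\mu|_{\Delta_j},w_j]\big).$$

The $j$-th operator on the right acts on $L^2(\Delta_j^+)$. In the Fourier basis of this space, its diagonal entries are

$$\frac{\mu(\Delta_j)}{l\,w_j}|\hat q(2\pi k/l)|^2\le\frac{\varphi_j}{w_j}|\hat q(2\pi k/l)|^2,$$

however $\mu$ is spread inside $\Delta_j$. Apply Hadamard's determinant inequality and (4). Since $\varphi_j/w_j\le C/h$, we obtain, uniformly in $\mu$,

$$D_t(H[q,\mu,w])\le b_t\sum_jl\,(\varphi_j/w_j)^\theta+o(t^\theta)\le e^{Ch}b_tJ(\varphi)+o(t^\theta).$$

Bound $J(\varphi)$ by $J_\alpha(L)$, let $t\to\infty$, and then let $h\to0$.

*Step 3: lower bound.* Let $\mu$ have a continuous positive density $\varphi$ on $\Delta$. Let $\Delta_j^-$ be $\Delta_j$ shortened by $h^2$ on each side, and put $u_j=\min_{\Delta_j}\varphi/\max_{\Delta_j}w$. The operators $H[q,\mu|_{\Delta_j^-},w]$ act on the orthogonal spaces $L^2(\Delta_j)$. Therefore

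$$D_t(H[q,\mu,w])\ge\sum_jD_{tu_j}(Q_j^*Q_j),$$

where $Q_j:L^2(\Delta_j^-)\to L^2(\mathbb R)$ is convolution with $q$.

We now use the Jensen argument of Berezin (1972). Let $(e_i)$ be an orthonormal eigenbasis of $Q_j^*Q_j$. The $i$-th eigenvalue is the mean of $|\hat q|^2$ under the probability density $|\hat e_i|^2/(2\pi)$. By Parseval's identity, $\sum_i|\hat e_i(\xi)|^2=h-2h^2$. Hence

$$D_{tu_j}(Q_j^*Q_j)\ge\frac{h-2h^2}{2\pi}\int\log(1+tu_j|\hat q|^2)\sim(h-2h^2)\,u_j^\theta\,b_t.$$

Summing over $j$ and letting $h\to0$ gives $\liminf D_t(H[f',\mu,w])/b_t\ge J(\varphi)$. Continuous positive densities are $L^1$-dense among all densities on $\Delta$, so (3) follows.

*Step 4: eigenvalues.* By (3) and the trace bound, $D_t(H_\mu)\le Ct^\theta$ for all $t>0$ and all $\mu$. If $\tau_k(\mu)>0$, take $t=1/\tau_k(\mu)$. This gives $k\log2\le C\tau_k(\mu)^{-\theta}$, that is, $\tau_k(\mu)\le Ck^{-2\alpha}$.

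For uniform $\mu$, Step 3 gives $D_t(H_\mu)\ge ct^\theta$ for $t\ge1$. With $t=(Ak)^{2\alpha}$ and $A\ge2$,

$$cAk\le\sum_{i\le k}\log(1+Cti^{-2\alpha})+t\sum_{i>k}\min(\tau_k,Ci^{-2\alpha})\le Ck\log A+Ct\,\tau_k^{1-\theta}.$$

Choosing a large constant $A$ yields $\tau_k^{1-\theta}\ge ck^{1-2\alpha}$, that is, $\tau_k\ge ck^{-2\alpha}$.

Finally, for $\alpha=1$ we have $a_1=I_1=1$ and $\theta=1/2$. The last assertion follows from Lemma 4 and Step 3. $\blacksquare$

### A.3 Proofs for Section 4

Write $Z=\Sigma^{-1/2}X$ and $b=\Sigma^{1/2}(\beta-\beta_0)$. Then $\Theta$ is the Euclidean ball of radius $\rho$, and $Y-\beta_0^\top X=b^\top Z+\epsilon$.

We use the Gaussian waist inequality of Gromov (2003). A complete proof is given in Klartag (2017, Theorem 1.1).

> Let $1\le k\le p$, let $F:\mathbb R^p\to\mathbb R^k$ be continuous, and let $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id}_p)$. There is a level set $E$ of $F$ such that, for all $u>0$,
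> $$\mathbb P(\operatorname{dist}(\xi,E)\le u)\ge\mathbb P(\sigma^2\chi_k^2\le u^2).$$

**Proof of Lemma 1.** Put $\rho_1=\min(\rho,\sqrt{Ap/m})$, with $\rho_1=\rho$ if $m=0$. Let $x=m\rho_1^2/p$, so that $x\le A$. Let $\Pi$ be the projection onto the ball of radius $\rho_1$. Apply the waist inequality with $F=\Phi\circ\Pi$ and $\sigma^2=\rho_1^2/p$.

Let $\pi(\xi)$ be a measurably chosen nearest point to $\xi$ in the closed set $E$. As a prior we use the law of $b=\Pi(\pi(\xi))$, on which $\Phi$ is constant. The waist inequality gives $\mathbb E\|\pi(\xi)-\xi\|^2\le k\sigma^2$. Also,

$$\mathbb E\|\Pi\xi-\xi\|^2\le\mathbb E(\|\xi\|-\rho_1)^2\le\operatorname{Var}(\|\xi\|^2)/\rho_1^2=2\sigma^2.$$

Since $\Pi$ is a contraction,

$$(\mathbb E\|b-\xi\|^2)^{1/2}\le\delta\rho_1.\tag{5}$$

For the Bayes risk it suffices to consider estimators with $\|\hat b\|\le\rho_1$, whose loss is at most $4\rho_1^2$. Replace the unmatched responses by an independent sample drawn under one fixed point of $\Pi(E)$. This changes the Bayes risk by at most $4\rho_1^2\eta$. The unmatched covariates are independent of everything else, so $\hat b$ is now a randomized function of the matched sample.

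Let $\mathbf Z$ be the $m\times p$ matrix of whitened matched covariates, and let $\Omega=\mathbb E[bb^\top]$. Then $\operatorname{tr}\Omega\le\rho_1^2$, and $\mathbf Z\Omega\mathbf Z^\top$ has rank at most $p$. Data processing, the maximum entropy property of the Gaussian law, and Jensen's inequality bound the mutual information by

$$I(\xi;\hat b)\le\tfrac12\mathbb E\log\det(\mathrm{Id}+\mathbf Z\Omega\mathbf Z^\top)\le\tfrac p2\log(1+x).$$

Shannon's rate–distortion bound for the Gaussian vector $\xi$ gives

$$\mathbb E\|\hat b-\xi\|^2\ge\rho_1^2e^{-2I(\xi;\hat b)/p}\ge\frac{\rho_1^2}{1+x}.$$

Combining this with (5) by the triangle inequality, we get

$$R_{n,m}\ge\frac{\rho_1^2}{1+x}\Big[(1-\delta\sqrt{1+x})_+^2-4(1+x)\eta\Big].$$

It remains to use $x\le A$ and $\rho_1^2/(1+x)\ge\Psi A/(1+A)$. If the bracket in the lemma is negative, there is nothing to prove. $\blacksquare$

**Proof of Theorem 4.** *Matched data alone.* Admissibility implies $\rho\|Z\|\le L/2$ almost surely. Hence $\mathbb E[\|Z\|^2(b^\top Z)^2]\le L^2$ whenever $\|b\|\le\rho$. For $m\ge1$, the estimator

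$$\bar b=\frac1m\sum_{i=1}^mZ_i(Y_i-\beta_0^\top X_i)$$

is unbiased, with risk at most $u=(p+L^2)/m$. Multiplying it by $\rho^2/(\rho^2+u)$ gives

$$R_{0,m}\le\frac{\rho^2u}{\rho^2+u}\le(1+L^2/p)\Psi.$$

For $m=0$ we have $R_{0,0}\le\rho^2=\Psi$. Now apply Lemma 1 with $n=0$, $k=1$ and $\eta=0$, letting $p\to\infty$ and then $A\to\infty$. We find that, uniformly over admissible triples and $m$,

$$R_{0,m}=(1+o(1))\Psi.\tag{6}$$

*Lower bound.* Suppose $\gamma<\gamma'<1$, and take $k=\lceil\gamma'p\rceil$. Let $\Phi(\beta)$ be the vector of the first $k$ moments of $\beta^\top X$, and let $w_\beta$ be the density of $Y$. If $\Phi(\beta)=\Phi(\beta')$, the polynomial terms in Lemma 3, used with $\alpha=2$ after rescaling, cancel in $w_\beta-w_{\beta'}$. Thus

$$\chi^2(w_\beta\,\|\,w_{\beta'})\le\|w_\beta-w_{\beta'}\|_*^2\le C^kk^{-k}.$$

By Pinsker's inequality we may take $\eta=(nC^kk^{-k})^{1/2}$, which tends to $0$. Also $\delta\to\sqrt{\gamma'}$. Lemma 1 with $1+A=\gamma'^{-1/3}$, together with (6), gives $\liminf\mathcal R(p,n)\ge(1-\gamma'^{1/3})^3$. Let $\gamma'\downarrow\gamma$.

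*Upper bound.* Clearly $\mathcal R\le1$, so suppose $0<\gamma'<\min(\gamma,1)$ and take $k=\lfloor\gamma'p\rfloor$. Let $S$ be uniform on $[-L/4,L/4]$, with orthonormal Legendre polynomials $P_0,P_1,\dots$. Take $X=(P_j(S))_{0\le j<p}$ and $\beta_0^\top X=S$. Then $\Sigma=\mathrm{Id}$ and $\|X\|\le p$.

Put $\rho=D^{-p}$ and $m=\lceil p^2/\rho^2\rceil$, where $D>1$ is a constant to be chosen. For large $p$ this triple is admissible, and $R_{0,m}\sim p/m$ by (6).

Let $F_j(s)=\int_0^sP_j=\sum_{i\le j+1}c_{ji}s^i$. Both $\sum_i|c_{ji}|$ and $\sup_\Delta|F_j''|$ are at most $C^p$. By Taylor's formula and orthonormality,

$$\big|\mathbb EF_j(S+b^\top X)-\mathbb EF_j(S)-b_j\big|\le C^p\rho^2.$$

The monic Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_i(s+\epsilon)=s^i$ and

$$\mathbb E\,\mathrm{He}_i(s+\epsilon)^2=\sum_{l=0}^i\binom il^2l!\,s^{2(i-l)}\le i!\,(1+|s|)^{2i}.$$

For $j<k$, estimate $b_j$ by

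$$\hat b_j=\frac1n\sum_{l=1}^n\sum_ic_{ji}\,\mathrm{He}_i(\tilde Y_l)-\mathbb EF_j(S).$$

The total mean squared error of these $k$ coordinates is at most $C^p(\rho^4+k^k/n)$, where $C$ does not depend on $D$. The first term is $o(1/m)$ if $D$ is large enough. The second is $o(1/m)$ because $m=e^{O(p)}$ and $\gamma'<\gamma$.

Estimate the other coordinates by those of $\bar b$, with total error at most $(p-k+L^2)/m$. Hence $\limsup\mathcal R(p,n)\le1-\gamma'$. Let $\gamma'\uparrow\min(\gamma,1)$. $\blacksquare$

**Proof of Theorem 5.** Choose $k=o(p)$ with $k/\log(2n)\to\infty$, and put $B=\sqrt{k/8}$. Let $\Phi(\beta)$ be the vector of the first $k$ moments of $\beta^\top X$ clipped to $[-B,B]$. This map is continuous by dominated convergence.

Suppose that two laws $\nu,\nu'$ on $[-B,B]$ share their first $k$ moments, and let $d_j$ be the difference of their $j$-th moments. With $f$ the standard normal density, $f*\nu-f*\nu'=f\sum_{j>k}d_j\mathrm{He}_j/j!$. By Cauchy–Schwarz and $|d_j|\le2B^j$, the total variation distance between the two mixtures is at most

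$$\Big(\sum_{j>k}\frac{B^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}(e/8)^j\Big)^{1/2}\le2^{-k/2}.$$

Accounting for the clipping, we may take $\eta=n\big(2^{-k/2}+4e^{-k/(8K^2)}\big)$ in Lemma 1. Both $\eta$ and $\delta$ tend to zero. Let $p\to\infty$ and then $A\to\infty$. $\blacksquare$

## Appendix B: Auxiliary results and their proofs

The first two lemmas follow the classical approach of bounding eigenvalues by polynomial approximation of the kernel; see Little and Reade (1984).

**Lemma 2.** *Suppose that every translate $g(\cdot-s)$, $s\in\Delta$, lies within $\|\cdot\|_*$-distance $\eta$ of a fixed subspace $E$ of $L^2(1/w_-)$ of dimension at most $k$. Then, for every probability measure $\mu$ on $\Delta$, the $(k+1)$-th eigenvalue of $H[g,\mu,w]$ is at most $\eta^2$.*

*Proof.* Let $u$ be a unit vector orthogonal to $E/\sqrt w$. Since $w\ge w_-$, we have $|\langle u,g(\cdot-s)/\sqrt w\rangle|\le\eta$ for all $s\in\Delta$. Integrate the square against $\mu$ and apply the min–max principle. $\blacksquare$

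**Lemma 3.** *Let $\alpha$ be an even integer and $g\in\{f,f'\}$. There are functions $g_j$ with $\|g_j\|_*<\infty$ such that, for all $k\ge1$,*

$$\sup_{s\in\Delta}\Big\|g(\cdot-s)-\sum_{j<k}s^jg_j\Big\|_*\le C^kk^{-k/\alpha}.$$

*Proof.* The function $g$ is entire. For real $y$ and complex $z$, Young's inequality gives

$$\operatorname{Re}(y-z)^\alpha\ge\tfrac78y^\alpha-C|z|^\alpha,\qquad (|y|+L/2)^\alpha\le\tfrac54y^\alpha+C.$$

Hence $\|g(\cdot-z)\|_*\le Ce^{C|z|^\alpha}$. Let $g_j(y)$ be the $j$-th Taylor coefficient of $z\mapsto g(y-z)$. Cauchy's formula on $|z|=j^{1/\alpha}$ and Minkowski's inequality give $\|g_j\|_*\le C^jj^{-j/\alpha}$ for $j\ge1$. Multiply by $(L/2)^j$ and sum over $j\ge k$, using $j^j\ge k^k(j-k)^{j-k}$. $\blacksquare$

**Lemma 4.** *We have $J_1(L)=\operatorname{arccosh}(e^L)$. The supremum is attained at $\varphi(s)\propto(e^L-\cosh2s)^{-3/2}$.*

*Proof.* Write $e^L=\cosh\omega$ with $\omega>0$. Let $\psi(s)=(e^L-\cosh2s)^{1/2}$ on $\Delta$, and $\psi(s)=\psi(L/2)e^{L/2-|s|}$ elsewhere. The inner expression has $\psi'/\psi=\mp1$ at $\pm L/2$, so $\psi$ is $C^1$. Direct differentiation gives the Ermakov–Pinney equation

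$$\psi-\psi''=\sinh^2\!\omega\;\psi^{-3}\mathbf 1_\Delta.\tag{7}$$

For a density $\varphi$ on $\Delta$, the function $w=f*\varphi$ satisfies $w-w''=\varphi$ and $|w'|\le w$. Integrating by parts over $\mathbb R$, as in Picone's identity, we get

$$\int\frac\varphi w\psi^2=\int\Big(\psi^2+2\psi\psi'\frac{w'}w-\psi^2\frac{w'^2}{w^2}\Big)\le\int(\psi^2+\psi'^2)=\sinh^2\!\omega\int_\Delta\psi^{-2}.$$

By Cauchy–Schwarz,

$$J(\varphi)\le\sinh\omega\int_\Delta\psi^{-2}=\int_0^L\frac{\sinh\omega\,du}{\cosh\omega-\cosh u}=\log\frac{e^{\omega+L}-1}{e^\omega-e^L}=\omega.$$

If $\varphi\propto\psi^{-3}\mathbf 1_\Delta$, then (7) gives $w\propto\psi$ and $\varphi/w=\sinh^2\!\omega\,\psi^{-4}$ on $\Delta$. Equality therefore holds. $\blacksquare$

## References

Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. *J. Mach. Learn. Res.* 25(197), 1–55.

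Balabdaoui, F. and Chen, J. (2026a). Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649.

Balabdaoui, F. and Chen, J. (2026b). Unmatched data augmentation for classification with Linkit regression. arXiv:2611.37587.

Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.* 6, 1117–1151.

Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 178–215.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

Hsu, D., Shi, K. and Sun, X. (2017). Linear regression without correspondence. *Adv. Neural Inf. Process. Syst.* 30.

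Klartag, B. (2017). Convex geometry and waist inequalities. *Geom. Funct. Anal.* 27, 130–164.

Little, G. and Reade, J. B. (1984). Eigenvalues of analytic kernels. *SIAM J. Math. Anal.* 15, 133–136.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Pólya, G. (1923). On the zeros of an integral function represented by Fourier's integral. *Messenger Math.* 52, 185–188.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 691–717.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109, 278–295.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.
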